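\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Left $SE_2(3)$ based EKF Aligns from Every Initial Attitude under Small Noise and Continuous Isotropic GNSS Aiding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\newline
The left $SE_2(3)$ based extended Kalman filter (EKF) is observed to align an inertial navigation system without a coarse stage, but its general stability theory is local. This paper proves a global result for the unmodified 15-state filter, with Earth rotation, lever arm and bias feedback. We assume continuous GNSS positions with isotropic noise, gravitation known as a function of time, and a smooth motion in which the specific force at the antenna changes direction to some finite order at the start. All noises and biases are correctly modeled and of order $\ep\to0$, while the initial covariance of attitude, velocity and position is any fixed positive definite matrix. From every initial attitude, a half turn included, and from bounded velocity and position errors, the filter aligns at the best possible order. At every fixed positive time its error is, up to $o(\ep)$ in probability, that of a Kalman filter linearized about the true motion, and its covariance is asymptotically correct. One smoothing pass likewise reproduces the ideal smoother. In contrast, if the lever arm is not parallel to the initial specific force, the conventional EKF cannot always align at this order with a credible covariance, even without biases.
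\vspace{2ex}

\noindent{\bf Key Words}\newline
$SE_2(3)$ matrix Lie group, inertial-integrated navigation, large misalignment, consistent extended Kalman filter, lever arm, small-noise limit

\section{Introduction}
An EKF is derived for small errors, so an inertial system is usually given a coarse alignment before its filter is started. Luo et al.\ built an EKF and a smoother for the rotating Earth on the group $SE_2(3)$~\cite{luo}. They argued that the group error is preferable to a difference of vectors and that the left error suits GNSS, and they reported robustness to large misalignment. Chang et al.\ found in simulations and field tests that the left filter can dispense with the coarse stage~\cite{chang}. The customary explanation is the log-linear property of Barrau and Bonnabel~\cite{bb17}. That property concerns propagation. It does not show that the nonlinear updates remove a large error, nor that the covariance can be trusted afterwards.

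Barrau and Bonnabel proved local stability of the invariant EKF~\cite{bb17}. They obtained global convergence in a special planar problem with perfect odometry and known initial position~\cite{bb16}. Berkane and Tayebi~\cite{bt} and van Goor et al.~\cite{vg} designed position-aided observers with semi-global and almost global stability. These are different algorithms, and their theorems do not address statistical efficiency. Picard proved small-noise efficiency of the EKF~\cite{picard}, under hypotheses such as a small initial error or an injective observation, which fail in alignment.

To our knowledge, no earlier result shows that the invariant EKF recovers from an arbitrary attitude and then performs as if it had been linearized about the truth. We prove this in the small-noise limit. The filter acquires position, velocity, tilt and heading on four separated time scales. A group update acts on the moments of the position residual as a linear Kalman update followed by a rigid rotation. Hence a large correction at one stage does not spoil the earlier stages. This is a quantitative relative of the fact that invariant updates preserve exact subgroup constraints~\cite{bb20}. The GNSS noise then drives the estimate away from the inverted attitudes, as noise does at unstable points in stochastic approximation~\cite{pemantle}.

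All results assume the model of Section 2: continuous isotropic GNSS aiding, known gravitation, noises and biases of order $\ep\to0$, a fixed horizon, and the excitation condition (O). The contributions are the following.
\begin{enumerate}
\item The left $SE_2(3)$ based EKF aligns from every initial attitude, at an order that no estimator can improve. For a vehicle parked away from the poles, the alignment time is of order $\ep^{2/7}$.
\item At fixed positive times the filter and its one-pass smoother agree to first order with their counterparts linearized about the true motion. The normalized squared error of the filter tends in law to $\chi^2_{15}$.
\item When the lever arm is not parallel to the initial specific force, the conventional bias-free EKF is late or overconfident on at least one of two motions.
\end{enumerate}

Section 2 gives the model. Section 3 defines the filter and states the main theorem. Section 4 derives the error equations, Section 5 follows them through the alignment, and Section 6 completes the proof. Section 7 treats other estimators, Section 8 treats smoothing, and Section 9 concludes.

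\section{Preliminaries}
\subsection{The $SE_2(3)$ Matrix Lie Group}
For $R\in SO(3)$ and $\xi=(\phi,\rho_v,\rho_r)\in\R^9$, write
\[
(R,v,r)=\begin{bmatrix}R&v&r\\0&1&0\\0&0&1\end{bmatrix},\quad
\Lambda(\xi)=\begin{bmatrix}\phi\times&\rho_v&\rho_r\\0&0&0\\0&0&0\end{bmatrix},\quad
N=\begin{bmatrix}0&0&0\\0&0&1\\0&0&0\end{bmatrix}.
\]
Then $\exp\Lambda(\xi)=(e^{\phi\times},J_l\rho_v,J_l\rho_r)$, where $J_l$ is the left Jacobian, and $e^{\phi\times}-I=J_l(\phi\times)$. We take logarithms with $|\phi|\le\pi$, so that $\|J_l^{-1}\|\le\pi/2$.

\subsection{ECEF Navigation Equations}
As in \cite[Section 8]{luo}, the state is $X=(R,v,r)=(C_b^e,v_{ib}^e,r_{ib}^e)$. The angular rate and specific force $u=(\omega,f)$ are smooth and deterministic on a fixed interval $[0,T]$. With $Eu=(\omega,f,0)$,
\begin{equation}
\dot X=X(\Lambda(Eu)+N)+WX,\qquad W=\Lambda(-\omega_{ie}^e,G,0)-N .
\end{equation}
The gravitation $G$ is a known function of time. This is the approximation $\delta G=0$ made in~\cite{luo}.

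Let $l$ be the known lever arm and $b=(l,0,1)\in\R^5$, so that $Xb=(r+Rl,0,1)$ gives the antenna position. Following the preintegration factorization of~\cite{brossard}, define
\[
\dot\Phi=W\Phi,\quad\Phi_0=I,\qquad
\dot\Upsilon=\Upsilon(\Lambda(Eu)+N),\quad\Upsilon_0=(I,-\omega(0)\times l,-l).
\]
Then $X_t=\Phi_tZ\Upsilon_t$ with a constant $Z\in SE_2(3)$. Moreover $\Upsilon_tb=(\sigma_t,t,1)$, where $\sigma_0=\dot\sigma_0=0$ and $\ddot\sigma$ is the specific force at the antenna in the inertially frozen initial body axes. We assume:
\begin{center}
(O)\quad The derivatives of $\sigma$ at $t=0$ span at least a plane.
\end{center}
Thus there are integers $2\le n_2<n_3$, numbers $\alpha_2,\alpha_3>0$ and a right-handed orthonormal basis $e_1,e_2,e_3$ with
\begin{equation}\label{sigma}
\sigma_t=\alpha_2t^{n_2}(1+O(t))e_1+\alpha_3t^{n_3}e_2+O(t^{n_3+1}).
\end{equation}
The vector $e_1$ is the initial direction of the specific force. We call a rotation about it \emph{heading}, and the other two rotations \emph{tilt}.

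\begin{remark}
For a parked vehicle $\dddot\sigma_0=\omega\times\ddot\sigma_0$. Away from the poles, the Earth's rotation alone therefore gives (O), with $(n_2,n_3)=(2,3)$. For analytic inputs (O) is necessary: without it $\sigma$ stays on a line, and a rotation about that line changes no measurement.
\end{remark}

\subsection{Sensor Error Modeling}
The IMU increments, the bias $\beta\in\R^6$ and the GNSS increments satisfy
\begin{equation}
d\tilde u=(u+\beta)dt+\ep\,dw_u,\quad
d\beta=-\Theta\beta\,dt+\ep\,dw_\beta,\quad
dY=(r+Rl)dt+\ep\,dw_y .
\end{equation}
Here $\Theta$ is constant, and $\beta(0)=\ep\beta_0$ with $\beta_0\sim\mathcal N(0,\Sigma_0)$, $\Sigma_0\succ0$. The Brownian motion $w_y$ is standard. The Brownian motions $w_u,w_\beta$ have arbitrary constant covariances. All four random objects are independent. We denote by $\Sigma$ the covariance per unit time of $w=(-Ew_u,w_\beta)\in\R^{15}$.

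Put $n_0=0$, $n_1=1$, and for $0\le j\le3$,
\begin{equation}
a_j=n_j+\tfrac12,\qquad\lambda_j(t)=t^{a_j}/\ep,\qquad t_j=\ep^{1/a_j}.
\end{equation}
The $\lambda_j$ are the signal-to-noise ratios of position, velocity, tilt and heading. They reach $1$ at the times $t_0\ll t_1\ll t_2\ll t_3$. Setting $\lambda_4=0$, we have $\lambda_{j+1}\le t\lambda_j$ for $t\le1$.

\section{Left $SE_2(3)$ based EKF with Large Misalignment}
The error is $z=(\xi,\beta-\hat\beta)$, where $\hat X^{-1}X=\exp\Lambda(\xi)$. The matrices of \cite[Sections 8.3 and 10]{luo} are
\[
F=\begin{bmatrix}F_9&-E\\0&-\Theta\end{bmatrix},\quad
F_9=\begin{bmatrix}-\omega\times&0&0\\-f\times&-\omega\times&0\\0&I&-\omega\times\end{bmatrix},\quad
H=\begin{bmatrix}-l\times&0&I&0\end{bmatrix}.
\]
With $d\hat u=d\tilde u-\hat\beta\,dt$, the filter is
\begin{equation}\label{filter}
\begin{aligned}
d\nu&=\hat R^T\big(dY-(\hat r+\hat Rl)dt\big),\qquad(d\zeta,d\zeta_\beta)=\ep^{-2}PH^Td\nu,\\
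d\hat X&=\hat X\circ\big(\Lambda(E\,d\hat u+d\zeta)+N\,dt\big)+W\hat X\,dt,\qquad
d\hat\beta=-\Theta\hat\beta\,dt+d\zeta_\beta,\\
\dot P&=\hat FP+P\hat F^T+\ep^2\Sigma-\ep^{-2}PH^THP .
\end{aligned}
\end{equation}
The first line is in It\^o form. The symbol $\circ$ denotes the Stratonovich differential, which is the continuous form of the update $\hat X\leftarrow\hat X\exp\Lambda(d\zeta)$. The term $\hat F\,dt$ is $F\,dt$ with $u\,dt$ replaced by ${\circ}\,d\hat u$. As in \cite{luo,bb17}, the covariance is not reset after a correction (see~\cite{ge} for that variant). The initial values are $\hat X_0$, $\hat\beta=0$ and $P(0)=\diag(P_0,\ep^2\Sigma_0)$, where $P_0\succ0$ does not depend on $\ep$.

Our benchmark is the \emph{ideal filter}: the Kalman filter for the model linearized about the true motion, with no prior information on $X_0$. Its information matrix $\I$ and its error $z^*=\I^{-1}\chi$, in units of $\ep$, are given by
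\begin{equation}\label{ideal}
\begin{aligned}
\dot\I&=-F^T\I-\I F-\I\Sigma\I+H^TH,&\I_0&=\diag(0,\Sigma_0^{-1}),\\
d\chi&=-(F^T+\I\Sigma)\chi\,dt+\I\,dw-H^TR^Tdw_y,\quad&\chi_0&=(0,\Sigma_0^{-1}\beta_0).
\end{aligned}
\end{equation}
The matrix $\I$ solves the covariance equation of $\chi$, so $\chi_t\sim\mathcal N(0,\I_t)$.

We say that a filter with attitude error $\phi$ and attitude covariance $P^{\phi\phi}$ \emph{aligns} if
\begin{equation}\label{aligns}
\lim_{L\to\infty}\limsup_{\ep\to0}\sup_{t_3\le t\le T}
\Pr\Big(\lambda_3(t)|\phi_t|+\phi_t^T(P_t^{\phi\phi})^{-1}\phi_t>L\Big)=0 .
\end{equation}
The first term requires an error of order $\ep t^{-n_3-1/2}$, which Section 7 shows to be optimal. The second forbids overconfidence. If a filter has exploded, its error is counted as infinite.

\begin{theorem}\label{main}
Assume the model of Section 2, including (O), and fix $P_0\succ0$. The following hold uniformly for $\hat X_0$ in any compact subset of $SE_2(3)$.
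\begin{enumerate}
\item[(a)] The filter \eqref{filter} aligns.
\item[(b)] We have $\I_t\succ0$ for $t>0$. For every $T'\in(0,T]$, as $\ep\to0$,
\[
\sup_{T'\le t\le T}\Big(|\ep^{-1}z_t-z_t^*|+\|\ep^{-2}P_t-\I_t^{-1}\|\Big)\to0\quad\text{in probability}.
\]
In particular, for fixed $t>0$, $z_t/\ep\Rightarrow\mathcal N(0,\I_t^{-1})$ and $z_t^TP_t^{-1}z_t\Rightarrow\chi^2_{15}$.
\end{enumerate}
\end{theorem}

The limit $z^*$ depends on neither $\hat X_0$ nor $P_0$. Deleting the bias terms from the proof gives the same theorem for the bias-free 9-state filter, with $\chi^2_9$.

\section{Error State Equations in Logarithmic Time}
Constants $C$ and $O(\cdot)$ are deterministic and independent of $\ep$ and $t$. They may depend on the model, on $P_0$ and on the compact set. Dependence on a further parameter $\theta$ is written $C_\theta$. Throughout, $\ep$ is small enough.

\subsection{Removing the Motion}
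Define $d\hat\Upsilon=\hat\Upsilon\circ(\Lambda(E\,d\hat u)+N\,dt)$ with $\hat\Upsilon_0=\Upsilon_0$, and let $U$ be its rotation block. Write
\[
\hat\Upsilon b=(\hat\sigma,t,1),\qquad\hat X=\Phi\hat Z\hat\Upsilon,\qquad
\eta=\hat Z^{-1}Z=(Q,x_1,x_0),\qquad\Lambda(A\xi)=\hat\Upsilon\Lambda(\xi)\hat\Upsilon^{-1}.
\]
Let $T_0$ be the first time at which $|\hat\beta|\ge\ep$ or $\|\hat\Upsilon-\Upsilon\|\ge\ep$. In Sections 4 and 5 we work on $t\le h_0\wedge T_0$, where $h_0<1$ is a small constant. There $A$ and $A^{-1}$ are bounded, and $\hat\sigma=\sigma+O(\ep)$. Put
\[
\diag(A,I)\,P\,\diag(A,I)^T=\begin{bmatrix}\bar P&P_c^T\\P_c&P_\beta\end{bmatrix},\qquad
\Pi=\bar P^{-1},\qquad\hat H=\begin{bmatrix}-\hat\sigma\times&tI&I\end{bmatrix}.
\]
We have $dA=-A\circ\hat F_9\,dt$ and $[-l\times,\,0,\,I]A^{-1}=U^T\hat H$. Hence
\begin{equation}\label{riccati}
\begin{aligned}
\dot{\bar P}&=-AEP_c-(AEP_c)^T+O(\ep^2)-\ep^{-2}\bar P\hat H^T\hat H\bar P,\\
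\dot P_c&=-\Theta P_c-P_\beta(AE)^T-\ep^{-2}P_c\hat H^T\hat H\bar P .
\end{aligned}
\end{equation}

Introduce the time $\tau=\log t$, the normalized innovation $d\iota=\ep^{-1}t^{-1/2}U\,d\nu$, and the normalized gain $K=\ep^{-1}t^{1/2}\bar P\hat H^T$. The processes $A$ and $\zeta$ have zero covariation, because $w_u$ and $w_y$ are independent. So \eqref{filter} becomes
\begin{equation}\label{eta}
\begin{aligned}
d\eta&=-\Lambda({\circ}\,d\bar\zeta)\,\eta,\qquad d\bar\zeta=K\,d\iota,\qquad d\zeta_\beta=P_c\Pi K\,d\iota,\\
d\iota&=\ep^{-1}t^{1/2}\big(x_0+tx_1+Q\sigma-\hat\sigma\big)d\tau+dB .
\end{aligned}
\end{equation}
By L\'evy's theorem, $dB=t^{-1/2}U\hat R^Tdw_y$ is a standard Brownian increment in the time $\tau$. Drifts below are taken with respect to $\tau$.

\subsection{The Gain Equation}
For $\xi=(\phi,\rho_v,\rho_r)$ set
\[
L_0\xi=\rho_r,\quad L_1\xi=\rho_v,\quad L_2\xi=\alpha_2\phi\times e_1,\quad L_3\xi=\alpha_3\phi\times e_2 .
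\]
Let $\pi_0=\pi_1=I$, let $\pi_2$ project onto $\operatorname{span}(e_2,e_3)$, and let $\pi_3$ project onto $\R e_3$. The blocks $\xi_j=\pi_jL_j\xi$ have dimensions $3,3,2,1$ and form coordinates on $\R^9$, since
\begin{equation}\label{phi}
\phi=e_1\times\xi_2/\alpha_2+e_2\times\xi_3/\alpha_3 .
\end{equation}
Also $L_j\xi=\xi_j$ for $j\le2$, and $L_3\xi=\xi_3+O(|\xi_2|)$. We write $\Pi$, $P_c$, $\hat H$ and $K$ in these coordinates, and $K_j$ for block row $j$ of $K$. Define
\[
D=\diag(1+\lambda_j),\qquad k_j=\lambda_jL_jK,\qquad\Gamma_{ij}=\frac1{a_i+a_j}.
\]
The matrix $\Gamma$ is the Gram matrix of the functions $s^{n_j}$ on $[0,1]$, so it is positive definite.

\begin{lemma}\label{gain}
For small $h_0$,
\begin{gather}
C^{-1}D^2\preceq\Pi\preceq CD^2,\qquad\|P_c\Pi^{1/2}\|\le C\ep t,\label{size}\\
\|DK\|\le C\min(1,\lambda_0),\qquad\|k_j\|\le C\min(1,\lambda_j),\qquad\int\|K\|^2d\tau\le C,\label{Kbound}\\
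(\Pi_0K)_i+\lambda_i\pi_i\Big(\sum_j\Gamma_{ij}k_j-I\Big)=O\big((1+\lambda_i)\sqrt t\big),\qquad0\le i\le3,\label{normal}
\end{gather}
where $\Pi_0$ is the initial value of $\Pi$.
\end{lemma}

\begin{proof}
Dropping the measurement term in the equation of $P_\beta$ gives $P_\beta\preceq C\ep^2I$. Positivity of $P$ then gives $\|P_c\Pi^{1/2}\|\le C\ep$. As long as $\ep^2\|\Pi\|\le1$, equation \eqref{riccati} implies
\[
\dot\Pi=\ep^{-2}\hat H^T\hat H+\Pi^{1/2}O(1)\Pi^{1/2},\qquad
\frac d{dt}(P_c\Pi)=O(\ep)\Pi^{1/2}.
\]
Apply Gronwall's inequality to $\xi^T\Pi\xi$ for each fixed $\xi$. This gives
\begin{equation}\label{gram}
e^{-Ct}\Pi_t'\preceq\Pi_t\preceq e^{Ct}\Pi_t',\qquad\Pi'_t=\Pi_0+\ep^{-2}\int_0^t\hat H^T\hat H\,ds .
\end{equation}
In particular $\ep^2\|\Pi\|\le C(\ep^2+t)<1$, so the proviso never fails. Also $\Pi_s\preceq C\Pi_t$ for $s\le t$. Integrating the equation of $P_c\Pi$ from its initial value $0$, and multiplying by $\Pi_t^{-1/2}$, gives the second part of \eqref{size}.

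By \eqref{sigma}, $\hat H_t\xi=\sum_jt^{n_j}(I+O(t))\xi_j+O(\ep)\xi$. Inserting this in \eqref{gram} gives
\[
\xi^T\Pi\xi=\xi^T\Pi_0\xi+\sum_{i,j}\Gamma_{ij}\lambda_i\lambda_j\,\xi_i\cdot\xi_j+O(\sqrt t)|D\xi|^2,
\]
which proves the first part of \eqref{size}.

Block row $i$ of $\Pi K=\ep^{-1}t^{1/2}\hat H^T$ equals $\lambda_i\pi_i+O((1+\lambda_i)\sqrt t)$, and it is also $O(\lambda_0)$. This proves the first two bounds in \eqref{Kbound}. It also proves \eqref{normal}, because $k_j=\lambda_jK_j+O(t)$. Finally, \eqref{riccati} gives $KK^T/t=-\dot{\bar P}+O(\ep)$, and integrating the trace gives the last bound in \eqref{Kbound}.
\end{proof}

\subsection{The Normalized Error}
Complete $x_0,x_1$ by the bounded vectors $x_2=\alpha_2(Q-I)e_1$ and $x_3=\alpha_3(Q-I)e_2$. Put $y_j=\lambda_jx_j$, and let $\delta$ be the rotation part of $\bar\zeta$. From \eqref{eta}, \eqref{sigma} and $\|Q-I\|\le C(|x_2|+|x_3|)$ we obtain
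\begin{align}
dx_j&=-L_jK\,d\iota-{\circ}\,d\delta\times x_j,\qquad
dy_j=a_jy_j\,d\tau-k_j\,d\iota-{\circ}\,d\delta\times y_j,\label{y}\\
d\iota&=\Big(\sum_jy_j+O\big(t|y_2|+t|y_3|+\sqrt t\big)\Big)d\tau+dB .\label{iota}
\end{align}
Equation \eqref{y} is exact for errors of any size. It differs from a linear Kalman update only by a rotation common to all four vectors.

We record how such a rotation enters It\^o's formula. Suppose that 3-vectors $p_i$ satisfy $dp_i=\mu_i\,d\tau+\Delta_i\,dB-{\circ}\,d\delta'\times p_i$, where the diffusion coefficient of $\delta'$ has norm at most $\kappa$. Let $g(p)$ be invariant under the common rotations generated by the values of $\delta'$. Then
\begin{equation}\label{ito}
dg=\nabla g\cdot(\mu\,d\tau+\Delta\,dB)+\tfrac12\operatorname{tr}(\Delta^T\nabla^2g\,\Delta)\,d\tau
+O\Big(\kappa\sum_i|\nabla_ig|\,\|\Delta_i\|\Big)d\tau .
\end{equation}
Indeed, invariance gives $\nabla g\cdot(d\delta'\times p)=0$ and $\nabla^2g\,(d\delta'\times p)=d\delta'\times\nabla g$. The only term left by the rotation is the covariation $-\frac12\sum_i(\Delta_i\,dB)\cdot(d\delta'\times\nabla_ig)$.

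\section{Error State Dynamics during Alignment}
\subsection{Position and Velocity}
\begin{lemma}\label{early}
The filter does not explode before $t_2\wedge T_0$, and $\E[|y_t|^2;\,t<T_0]\le C\log(1/\ep)$ for $t\le t_2$.
\end{lemma}

\begin{proof}
Let $V=|x_0|^2+|x_1|^2+\sum_{i,j\le1}\Gamma_{ij}\,y_i\cdot y_j$ and $\kappa=\|K\|+\lambda_2+\sqrt t$. Up to $t_2$ we have $\int\kappa^2d\tau\le C$ by \eqref{Kbound}. Write $\bar y=y_0+y_1$.

At fixed $x$, the derivative of $V$ in $\tau$ is $|\bar y|^2$. The drift of $\iota$ is $\bar y+O(\kappa)$. By \eqref{normal} and $k_2,k_3=O(\lambda_2)$, the first-order term in \eqref{ito} is
\[
-2\sum_{i\le1}x_i^T\Big(K_i+\lambda_i\sum_{j\le1}\Gamma_{ij}k_j\Big)d\iota
=-2\big(\bar y+O(\kappa\sqrt V)\big)\cdot d\iota .
\]
The other terms are $O(\|DK\|^2+\kappa\sqrt V\|DK\|)d\tau$. By Young's inequality, the drift of $V$ is at most $C\kappa^2(1+V)+C\min(1,\lambda_0^2)$.

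Multiply $1+V$ by $\exp(-C\int\kappa^2d\tau)$, which is bounded below, stop at high levels of $V$, and take expectations. Both claims follow, since $\int\min(1,\lambda_0^2)d\tau\le C\log(1/\ep)$ and $|y_2|+|y_3|\le C$.
\end{proof}

\subsection{Acquired Directions Are Not Lost}
Define the moments $M_i=\sum_j\Gamma_{ij}y_j$ and $m_i=\pi_iM_i$. For a level $J\in\{1,2,3\}$, let $m^J=(m_0,\dots,m_J)$ and consider the region
\[
\mathcal R_J:\qquad1+|y|\le\rho\lambda_J,\qquad\sqrt t\,\lambda_{J+1}\le1 .
\]
The constant $\rho>0$ will be fixed small, and $h_0\le\rho^2$. If level $J$ is started at a stopping time $s$, we call it \emph{alive} at $t$ when $s\le t<T_0$ and the state has remained in $\mathcal R_J$ on $[s,t]$. The part of the rotation that is still unresolved at level $J$ is $\delta^J$, where $\delta^1=\delta$, $\delta^2=(e_1\cdot\delta)e_1$ and $\delta^3=0$.

\begin{lemma}\label{keep}
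Let $\rho$ be small, $m=m^J$ and $\varrho=\sqrt t+(1+|y|)/\lambda_J$. In $\mathcal R_J$,
\begin{gather}
|y|\le C\Big(|m|+\sum_{j>J}|y_j|\Big)\le C(|m|+\lambda_{J+1}),\label{compare}\\
dm_i=-a_im_i\,d\tau-\pi_i\,dB-{\circ}\,d\delta^J\times m_i+O(\varrho)dB+O(\varrho(1+|y|))d\tau\quad(i\le J),\label{m}
\end{gather}
and the drift of $|m|^2$ is at most $C-|m|^2/2$. If the level is started at $s$, then
\begin{equation}\label{moment}
\E\big[|m_t|^2;\text{ alive at }t\mid\mathcal F_s\big]\le C+(s/t)^{1/2}|m_s|^2 .
\end{equation}
If also $1+|y_s|\le\theta\lambda_J(s)$ with $\theta\le\rho/3$, then the conditional probability that $1+|y|$ reaches $\rho\lambda_J$ while the level is alive is at most $C\theta^2$.
\end{lemma}

\begin{proof}
Fix a direction $e_k$. The leading principal submatrices of $\Gamma$ are invertible. Hence the components $e_k\cdot y_j$ with $j\le\min(J,k)$ are bounded by a constant times $|m|$ and the remaining components. Those with $j>J$ are $O(\lambda_{J+1})$. Those with $k<j\le J$ are controlled by the orthogonality of $Q$:
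\[
|e_{j-1}\cdot y_j|=\frac{|y_j|^2}{2\alpha_j\lambda_j}\le C\rho|y|\quad(2\le j\le J),\qquad|e_1\cdot y_3|\le Ct|y_2| .
\]
For small $\rho$ they are absorbed in the left side, which proves \eqref{compare}.

Since $(a_i+a_j)\Gamma_{ij}=1$, equation \eqref{y} gives
\[
dM_i=\Big(\sum_jy_j-a_iM_i\Big)d\tau-\sum_j\Gamma_{ij}k_j\,d\iota-{\circ}\,d\delta\times M_i .
\]
For $i\le J$, equation \eqref{normal} gives $\pi_i\sum_j\Gamma_{ij}k_j=\pi_i+O(\varrho)$. After projection by $\pi_i$, the term $\sum_jy_j$ therefore cancels against the drift in \eqref{iota}. The operator $d\delta^J\times$ commutes with $\pi_i$. By \eqref{phi} and \eqref{Kbound}, $d(\delta-\delta^J)=O(1/\lambda_J)d\iota$. Both $M_i$ and its diffusion coefficient are $O(1+|y|)$, so this remaining rotation, with its It\^o correction, fits in the error terms. This proves \eqref{m}.

By \eqref{ito} and $2a_i\ge1$, the drift of $|m|^2$ is at most
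\[
-|m|^2+C(1+|m|)+C\varrho(1+|m|+\lambda_{J+1})|m| .
\]
Here $\varrho\le2\rho$ and $\varrho\lambda_{J+1}\le1+t(1+|y|)\le C+Ct|m|$. The constants so far do not depend on $\rho$. We now fix $\rho$ so small that the drift is at most $C-|m|^2/2$.

Applying this bound to $e^{\tau/2}|m|^2$ gives \eqref{moment}. It also shows that, for each $j\le3$,
\begin{equation}\label{super}
(|m|^2+C)/\lambda_j^2\quad\text{is a supermartingale while the level is alive.}
\end{equation}
For $j=J$ it starts below $C\theta^2$. When $1+|y|=\rho\lambda_J$, inequality \eqref{compare} forces $|m|\ge\rho\lambda_J/C$, because $1\le\rho\lambda_J/3$ and $\lambda_{J+1}\le\rho^2\lambda_J$. The maximal inequality gives the last claim.
\end{proof}

\subsection{Tilt and Heading}
The next lemma is the global step. It treats tilt for $J=2$ and heading for $J=3$. Write
\[
\lambda=\lambda_J,\qquad m=m^{J-1},\qquad e=e_{J-1},\qquad\gamma=Qe .
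\]
If level $J-1$ is alive when $\lambda=\theta^{-2}$, we wait from that time until $T_0$ or until one of the following occurs:
\begin{equation}\label{events}
\text{(i) }|\gamma-e|\le\theta,\qquad\text{(ii) }|m|\ge\theta\lambda,\qquad\text{(iii) }\lambda=\bar\lambda .
\end{equation}

\begin{lemma}\label{escape}
Suppose that $\E[|m_t|^2;\text{ level }J-1\text{ alive at }t]\le C$ for $t\ge t_J$. For each small $\theta$ there is $\bar\lambda$ such that, for small $\ep$, the wait ends with (ii) or (iii) with probability at most $C\theta^2$. If it ends with (i) alone, then $1+|y|\le C\theta\lambda$ at that time.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{compare}. By \eqref{super}, event (ii) has probability at most $C\theta^4/\theta^2$. It remains to bound the probability of (iii).

During the wait, $|y|\le C\lambda\le C\bar\lambda$ by \eqref{compare}. Write $o$ for a quantity that tends to zero uniformly as $\ep\to0$ with $\theta,\bar\lambda$ fixed. The quantities $t$, $1/\lambda_{J-1}$, $\lambda_{J+1}$ and the $\varrho$ of level $J-1$ are all $o$. In particular the state stays in $\mathcal R_{J-1}$. For small $\ep$, each $o$ is at most $\bar\lambda^{-3}$ and can be absorbed in the error terms below. In this proof, $O(\cdot)$ may depend on $\theta$ but not on $\bar\lambda$.

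\emph{Step 1: the gain.} Let $p_0,\dots,p_{J-1}$ solve $\sum_{i<J}p_i\Gamma_{ij}=1$ for $j<J$. We use the classical Cauchy identity
\begin{equation}\label{blaschke}
\mathcal B(s):=1-\sum_{i<J}\frac{p_i}{s+a_i}=\prod_{i<J}\frac{s-a_i}{s+a_i}.
\end{equation}
It holds because the numerator on the left is monic of degree $J$ and vanishes at $a_0,\dots,a_{J-1}$. It gives
\begin{equation}\label{sumy}
\sum_jy_j=\sum_{i<J}p_iM_i+\mathcal B(a_J)y_J+o .
\end{equation}
Writing \eqref{blaschke} with $J+1$ in place of $J$ and taking the residue at $-a_J$ shows that the solution of $\sum_{j\le J}\Gamma_{ij}q_j=1$ $(i\le J)$ has $q_J=2a_J/\mathcal B(a_J)$.

By \eqref{Kbound}, $K_j=o$ for $j<J$ and $K_J=O(1/\lambda)$. If $J=2$, row 3 of \eqref{normal} reads $(\Pi_0K)_3=o$. Since $(\Pi_0)_{33}>0$, we get $K_3=O(1/\lambda)$ too. Thus $K=O(1/\lambda)$ in both cases. The rows $i\le J$ of \eqref{normal} now give $\sum_{j\le J}\Gamma_{ij}\pi_Jk_j=\pi_J+O(\lambda^{-2})$, and hence
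\[
\lambda K_J=\pi_Jk_J=q_J\pi_J+O(\lambda^{-2}).
\]

Put $d\upsilon=K_J\,d\iota/\alpha_J$, $q=q_J/(2\alpha_J)>0$ and $\bar m=\sum_{i<J}p_i\pi_Jm_i$. The drift of $\iota$ is $O(\lambda)$, and $\pi_Jy_J=\alpha_J\lambda\pi_J\gamma$. So \eqref{iota} and \eqref{sumy} give
\begin{equation}\label{ups}
d\upsilon=2a_J\pi_J\gamma\,d\tau+\frac{2q}\lambda(\bar m\,d\tau+\pi_J\,dB)+O(\lambda^{-2})d\tau+O(\lambda^{-2})dB .
\end{equation}
By \eqref{phi},
\[
d\delta^{J-1}=e\,d\vartheta+e\times d\upsilon,\qquad d\delta=d\delta^{J-1}+o\,d\iota,
\]
where $d\vartheta=O(1/\lambda)d\iota$ if $J=2$, and $\vartheta=0$ if $J=3$.

\emph{Step 2: a coordinate in which the drift is linear.} Let
\[
S=\frac{\pi_J\gamma}{1-e\cdot\gamma}.
\]
This stereographic coordinate vanishes at the inverted direction $\gamma=-e$, and $|S|\le2/\theta$ during the wait. We have $|\pi_J\gamma|^2+(e\cdot\gamma)^2=1+o$. This is exact for $J=2$, and for $J=3$ it follows from $|e_1\cdot\gamma|\le C|y_2|/\lambda_2=o$.

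In $d\gamma=-{\circ}\,d\delta\times\gamma$, the rotation $e\times d\upsilon$ contributes $(\gamma\cdot d\upsilon)e-(e\cdot\gamma)d\upsilon$. Its contribution to $dS$ is therefore $\mathcal M\circ d\upsilon$, where
\[
\mathcal M=-\frac{e\cdot\gamma}{1-e\cdot\gamma}I+SS^T=\frac{1-|S|^2}2I+SS^T+o,\qquad\mathcal M\pi_J\gamma=S+o .
\]
The It\^o correction is $O(\lambda^{-2})d\tau$, since $\gamma$ and $\upsilon$ have diffusion coefficients $O(1/\lambda)$. Put $\epsilon_*=|S|+(1+|m|)/\lambda$, which is bounded. Let $d\mathcal E$ stand for any term $O(\epsilon_*(1+|m|))d\tau+O(\epsilon_*)dB$. From \eqref{ups}, \eqref{m} and $d\lambda=a_J\lambda\,d\tau$,
\begin{align*}
d(\lambda S)&=3a_J\lambda S\,d\tau+q(\bar m\,d\tau+\pi_J\,dB)-{\circ}\,d\vartheta\;e\times\lambda S+d\mathcal E,\\
d(\pi_Jm_i)&=-a_i\pi_Jm_i\,d\tau-\pi_J\,dB-{\circ}\,d\vartheta\;e\times\pi_Jm_i+d\mathcal E\qquad(i<J).
\end{align*}
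In the second line, the rotation of $m_i$ by $e\times d\upsilon$ is included in $d\mathcal E$, using $|\pi_J\gamma|\le2|S|$.

\emph{Step 3: the earlier stages cannot cancel the noise.} Set
\[
\mu=3a_J,\qquad\Xi=\lambda S+q\sum_{i<J}\frac{p_i}{\mu+a_i}\pi_Jm_i .
\]
Combining the last two equations gives
\begin{equation}\label{Xi}
d\Xi=\mu\Xi\,d\tau+\varsigma\pi_J\,dB-{\circ}\,d\vartheta\;e\times\Xi+d\mathcal E,\qquad\varsigma=q\,\mathcal B(\mu).
\end{equation}
By \eqref{blaschke}, $\varsigma>0$, because $\mu>a_i$ for all $i<J$. Also $\epsilon_*\le C(1+|\Xi|+|m|)/\lambda$.

\emph{Step 4: escape.} Let $c=\varsigma^2/(2\mu)$, $g=\log(c+|\Xi|^2)$ and $\varpi=c/(c+|\Xi|^2)$. With $d_J\in\{1,2\}$ the rank of $\pi_J$, the first two terms of \eqref{Xi} give $g$ the drift
\[
2\mu\big[(1-\varpi)+d_J\varpi-2\varpi(1-\varpi)\big]\ge\mu .
\]
We have $|\nabla g|\le C/(1+|\Xi|)$ and $\|\nabla^2g\|\le C/(1+|\Xi|)^2$. By \eqref{ito}, the other terms add $O((1+|m|^2)/\lambda)$. Thus $g-2\log\lambda$ has drift at least
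\[
a_J-C_\theta(1+|m|^2)/\lambda .
\]
It starts above $-C_\theta$. It stays below $C_\theta$ during the wait, because $|\Xi|\le C_\theta\lambda$.

Let $\Delta\tau$ be the length of the wait. Optional stopping, the moment hypothesis and $\int_{\lambda\ge1}\lambda^{-1}d\tau\le C$ give $a_J\E\,\Delta\tau\le C_\theta$. In case (iii), $a_J\Delta\tau=\log(\theta^2\bar\lambda)$. This case therefore has probability at most $C_\theta/\log(\theta^2\bar\lambda)$, which is below $\theta^2$ for large $\bar\lambda$.
\end{proof}

\subsection{Joining the Stages}
\begin{lemma}\label{join}
For each small $\theta$ there is a stopping time $T_1\le T_0$ such that, for fixed $h<h_0$,
\begin{gather}
\limsup_{\ep\to0}\Pr(T_1\le h)\le C(\theta^2+h),\label{fail}\\
\E[|y_t|^2;\,t<T_1]\le
\begin{cases}C_\theta\log(1/\ep),&t\le t_3,\\C+C_\theta(t_3/t)^{1/2},&t_3\le t\le h_0 .\end{cases}\label{ybound}
\end{gather}
\end{lemma}

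\begin{proof}
Start level 1 at $s_1=\sqrt{t_1t_2}$. For $J=2,3$, start level $J$ at the time $s_J$ at which the wait \eqref{events} ends with (i) alone. Put $s_4=h_0$. Declare a failure in any of three cases:
\begin{itemize}
\item $1+|y|>\theta\lambda_1$ at $s_1$;
\item a wait ends with (ii) or (iii);
\item $1+|y|$ reaches $\rho\lambda_J$ between $s_J$ and $s_{J+1}$.
\end{itemize}
Let $T_1$ be the minimum of $T_0$ and the time of the first failure.

The first case has probability tending to zero by Lemma~\ref{early}, since $\lambda_1(s_1)$ is a positive power of $1/\ep$. The hypothesis of Lemma~\ref{escape} follows from \eqref{moment}. For $J=2$ the resulting bound is $C+C(s_1/t_2)^{1/2}\log(1/\ep)$. For $J=3$ it is $C+C_\theta(t_2/t_3)^{1/2}$, because
\begin{equation}\label{entry}
s_J\le C_\theta t_J,\qquad|y_{s_J}|\le C_\theta\qquad(J=2,3).
\end{equation}
In both bounds the second term tends to zero. Lemmas~\ref{keep} and~\ref{escape} therefore bound the total probability of failure by $C\theta^2$.

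Inequality \eqref{ybound} follows from Lemma~\ref{early} before $s_1$. Between $s_J$ and $s_{J+1}$ it follows from \eqref{compare}, \eqref{moment} and \eqref{entry}, since $\lambda_{J+1}\le C_\theta$ there.

It remains to bound $\Pr(T_1=T_0\le h)$. By \eqref{eta} and Lemma~\ref{gain}, $d\zeta_\beta=O(\ep t)d\iota$. Hence
\[
\ep^{-1}\E\sup_{t\le h\wedge T_1}|\hat\beta_t|\le C\int_0^h\E[1+|y_t|;\,t<T_1]\,dt+Ch\le Ch+o(1).
\]
Before $T_0$, in the time $t$, the process $\hat\Upsilon-\Upsilon$ has drift $O(\ep+|\beta|)$ and diffusion coefficient $O(\ep)$. So $\E\sup_{t\le h\wedge T_0}\|\hat\Upsilon-\Upsilon\|^2\le C\ep^2h$. Markov's inequality completes the proof of \eqref{fail}.
\end{proof}

\section{The Equivalence of the Left $SE_2(3)$ based EKF and the Ideal Filter}
We now prove Theorem~\ref{main}. Fix small $\theta$ and $h<\min(h_0,T')$, and work on the event $\{T_1>h\}$.

\subsection{The Error up to Time $h$}
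Let $\bar\xi=A\xi$. Then $\exp\Lambda(\bar\xi)=\eta\Upsilon\hat\Upsilon^{-1}=\eta+O(\ep)$. Section 2.1 gives $|\bar\xi_j|\le C(|x_j|+\ep)$ for each $j$. For $t\ge t_3$ all $\lambda_j$ with $j\le3$ are at least $1$, so
\begin{equation}\label{nees}
\lambda_3|\phi|+|\Pi^{1/2}\bar\xi|\le C|D\bar\xi|\le C(1+|y|),\qquad t_3\le t\le h .
\end{equation}

The matrix $\I^\ep=\ep^2P^{-1}$ satisfies the first equation of \eqref{ideal} with $\hat F$ in place of $F$, and $\I_0^\ep=\I_0+O(\ep^2)$. Before $T_0$, the difference $\hat F-F$ consists of a term $O(\ep+|\beta|)$ and a white noise of size $\ep$. Hence $\I_h^\ep\to\I_h$ in probability.

By \eqref{size} and $P_\beta=O(\ep^2)$, the matrix $P_h/\ep^2$ is bounded uniformly in $\ep$. Our event has probability bounded away from zero, so $\I_h\succ0$. The inverse of $\I$ solves a covariance Riccati equation, which cannot blow up. As $h$ is arbitrarily small, $\I_t\succ0$ for all $t>0$.

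Next we show that the transient leaves no trace in the information vector. Split
\[
\I_h^\ep z_h/\ep=\I_h^\ep(\xi_h/\ep,\,0)+\I_h^\ep\big(0,\,(\beta_h-\hat\beta_h)/\ep\big).
\]
Let $\I_\beta$ be the bias block of $\I_h^\ep$, which is bounded in probability, and let $\mathcal L=P_c\Pi$. By block inversion, the first term is, up to a bounded change of coordinates,
\[
\big(\ep\Pi\bar\xi+\ep^{-1}\mathcal L^T\I_\beta\mathcal L\bar\xi,\ -\ep^{-1}\I_\beta\mathcal L\bar\xi\big).
\]
By \eqref{size}, $\ep\|\Pi^{1/2}\|\le C\sqrt h$, $\|\mathcal L\|\le C$ and $|\mathcal L\bar\xi|\le C\ep h|\Pi^{1/2}\bar\xi|$. So by \eqref{nees} and \eqref{ybound}, the first term is of order $\sqrt h$ in probability. In the second term, $\hat\beta_h/\ep$ is of order $h$ by the proof of Lemma~\ref{join}. Since $\I$, $\beta/\ep$ and $\chi$ are continuous at $0$,
\begin{equation}\label{forget}
\I_h^\ep z_h/\ep-\chi_h\to0\quad\text{in probability, as $\ep\to0$ and then $h\to0$.}
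\end{equation}

\subsection{The Error after Time $h$}
The group error $\eta^L=\hat X^{-1}X=\exp\Lambda(\xi)$ satisfies
\[
d\eta^L=[\eta^L,\Lambda(Eu)+N]\,dt-\Lambda\Big({\circ}\big(E(\beta-\hat\beta)dt+\ep E\,dw_u+d\zeta\big)\Big)\eta^L,
\]
and $\hat R=Re^{-\phi\times}$. Thus $(z/\ep,\I^\ep)$ solves a closed It\^o equation. On compact sets with $\I^\ep\succ0$, Taylor expansion shows that its coefficients differ by $O(\ep)$ from those of the first equation of \eqref{ideal} and of
\begin{equation}\label{linear}
dz'=(F-\I^{-1}H^TH)z'\,dt+dw-\I^{-1}H^TR^Tdw_y .
\end{equation}
These limiting coefficients are locally Lipschitz. For fixed $h$, the initial value $z_h/\ep$ is bounded in probability by \eqref{nees} and \eqref{ybound}.

Let $z'$ solve \eqref{linear} with $z'_h=z_h/\ep$. Stop on leaving a large compact set, and apply the inequalities of Doob and Gronwall. This gives
\begin{equation}\label{local}
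\sup_{h\le t\le T}\big(|z_t/\ep-z'_t|+\|\I_t^\ep-\I_t\|\big)\to0\quad\text{in probability.}
\end{equation}

Direct differentiation shows that $\I z'$ satisfies the same equation as $\chi$. Their difference solves a homogeneous linear equation with matrix $-(F^T+\I\Sigma)$, which is bounded on all of $[0,T]$. Therefore
\[
\sup_{T'\le t\le T}|z'_t-z_t^*|\le C_{T'}\,|\I_hz_h/\ep-\chi_h|,
\]
with a constant independent of $h$. Let $\ep\to0$, then $h\to0$, then $\theta\to0$. Equations \eqref{fail}, \eqref{forget} and \eqref{local} prove part (b).

For part (a), note that $\phi^T(P^{\phi\phi})^{-1}\phi\le\bar\xi^T\Pi\bar\xi$. For $t\in[t_3,h]$, equations \eqref{nees}, \eqref{ybound} and \eqref{fail} bound the probability in \eqref{aligns} by $C_\theta/L+C(\theta^2+h)+o(1)$. For $t\in[h,T]$, use part (b). Since $\theta$ and $h$ are arbitrary, (a) follows.

The initial estimate entered the proof only through a bound on the initial value of $V$ in Lemma~\ref{early}. This gives the stated uniformity. \hfill$\square$

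\begin{remark}
A smooth noise-free observer on $SO(3)$ cannot be globally asymptotically stable. Theorem~\ref{main} needs no exceptional set because the coefficient $\varsigma$ in \eqref{Xi} is nonzero.
\end{remark}

\section{Comparison with Other Estimators}
\subsection{The Order of Alignment Is Optimal}
The motions $X^\psi=\Phi Z\,(e^{\psi e_1\times},0,0)\,\Upsilon$ all have the same IMU signals. Their attitudes differ from that of $X^0=X$ by the angle $|\psi|\le\pi$. By \eqref{sigma}, their antenna positions differ from that of $X$ by $O(|\psi|t^{n_3})$.

By the Cameron--Martin formula, the log-likelihood ratio of the data on $[0,t]$ is Gaussian, with mean and variance $O(\psi^2\lambda_3(t)^2)$. If $|\psi|\lambda_3(t)$ stays bounded, the two laws are therefore mutually contiguous: events whose probability tends to zero under one law also do so under the other. Take $t\ge t_3$ and $\psi=1/\lambda_3(t)$. It follows that no estimator has attitude error $o(1/\lambda_3(t))$ in probability on both $X^0$ and $X^\psi$.

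\subsection{The Conventional EKF with a Lever Arm}
Assume that there are no biases. Use inertial axes, which leaves the law of the GNSS noise unchanged. The conventional EKF has the errors $R=e^{\phi\times}\hat R$, $v-\hat v$ and $r-\hat r$. It applies its velocity and position corrections additively. Its Riccati equation uses
\[
F_c=\begin{bmatrix}0&0&0\\-(\hat R\tilde f)\times&0&0\\0&I&0\end{bmatrix},\qquad
H_c=\begin{bmatrix}-(\hat Rl)\times&0&I\end{bmatrix},
\]
where $\tilde f$ is the measured specific force, together with the IMU noise covariance rotated by $\hat R$.

\begin{theorem}
Assume the bias-free model of Section 2, condition (O), and $e_1\times l\ne0$. Fix any initial estimate and any $P_0\succ0$. Then the conventional EKF fails \eqref{aligns} on at least one of the motions $X^0$ and $X^\pi$. The left $SE_2(3)$ based EKF satisfies \eqref{aligns} on both.
\end{theorem}

\begin{proof}
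The second claim is Theorem~\ref{main}. For the first, we show that the filter treats the motion of its own estimate $\hat Rl$ as information.

Put $g_t=\int_0^t\hat R\tilde f\,ds$ and $\sigma^c_t=\hat R_tl+\int_0^tg_s\,ds$. On intervals whose length tends to zero, $g$ tends to zero uniformly in probability. The transition matrix $\Psi$ of $F_c$ preserves $\phi$, and $H_c\Psi=[-\sigma^c\times,\,tI,\,I]$. The argument for \eqref{gram} applies to $\Psi^TP^{-1}\Psi$ on the event $\sup|g|\le1$. Minimizing over the velocity and position coordinates gives, for small $t$ and every vector $\phi$,
\begin{equation}\label{false}
\phi^T(P_t^{\phi\phi})^{-1}\phi\ge\frac1{C\ep^2}\min_{\mathcal A\text{ affine}}\int_0^t|\phi\times\sigma_s^c-\mathcal A(s)|^2ds .
\end{equation}

Suppose that \eqref{aligns} holds on both motions, and work under the law of $X^0$. Let $R_0$ be its initial attitude, $k_0=R_0e_1$, and $t=2Lt_3$. Call a quantity \emph{small} if it tends to zero in probability as $\ep\to0$ and then $L\to\infty$. By \eqref{aligns}, $\hat R_t-R_0$ is small. Since rotations are bounded, the mean square of $\sigma^c-R_0l$ over $[t/2,t]$ is small too.

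Let $\phi'$ be the attitude error at time $t$ measured against $X^\pi$. Then $|\phi'|-\pi$ is small. So is $k-k_0$, where $k=\pm\phi'/|\phi'|$ with the appropriate sign. For fixed $L$, the statistic $\phi'^T(P_t^{\phi\phi})^{-1}\phi'$ is bounded in probability under $X^\pi$. By contiguity it is also bounded in probability under $X^0$. On the event $|\phi'|\ge1$, inequality \eqref{false} thus gives an affine function $\mathcal A$ with
\[
\int_0^t|k\times(\sigma_s^c-R_0l)-\mathcal A(s)|^2ds=O_P(\ep^2)=o_P(t_3).
\]

It follows that the mean square of $\mathcal A$ over $[t/2,t]$ is small. Since $\mathcal A$ is affine, its supremum on $[0,t]$ is small. Let $\bar\sigma$ be the average of $\sigma^c$ over $[0,t_3]$. Then $k_0\times(\bar\sigma-R_0l)$ is small. It does not depend on $L$, so it tends to zero in probability.

Exchanging the two motions gives $k_0\times(\bar\sigma-R_0e^{\pi e_1\times}l)\to0$ under $X^\pi$, and hence under $X^0$ by contiguity. The two expressions differ by $2R_0(e_1\times l)\ne0$, a contradiction.
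\end{proof}

\section{$SE_2(3)$ based Smoothing Algorithm}
The smoother of \cite[Section 11]{luo} runs the Rauch--Tung--Striebel (RTS) recursion on the error state and applies the result through the exponential map. In continuous time its correction on $[T',T]$ is
\[
c_t=\Psi_t\int_t^T\Psi_s^{-1}(d\zeta,d\zeta_\beta),\qquad
\dot\Psi=(\hat F+\ep^2\Sigma P^{-1})\Psi,\quad\Psi_{T'}=I .
\]
With $c=(c^\xi,c^\beta)$, the smoothed estimates are $\hat X\exp\Lambda(c^\xi)$ and $\hat\beta+c^\beta$.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, and for fixed $T'>0$, the smoothed error divided by $\ep$ converges in probability, uniformly on $[T',T]$, to the error of the RTS smoother built on the ideal filter.
\end{corollary}

\begin{proof}
Append $\Psi$, $\Psi^{-1}$ and $\ep^{-1}\int_{T'}^t\Psi^{-1}(d\zeta,d\zeta_\beta)$ to the system of Section 6.2, and start it at $T'$. Its initial value converges by Theorem~\ref{main}(b). Its coefficients again differ by $O(\ep)$ from the ideal ones on compact sets. Hence $c/\ep$ converges uniformly in probability to the ideal RTS correction $c^*$. The smoothed error is $z-c+O(|z|^2+|c|^2)$, so after division by $\ep$ it converges to $z^*-c^*$.
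\end{proof}

\section{Conclusions}
Under the model of Section 2, the left $SE_2(3)$ based EKF needs no coarse alignment in the small-noise limit. It recovers from every attitude at the optimal order. At fixed positive times, the filter and its smoother retain no first-order trace of the initial error. With a lever arm that is not parallel to the initial specific force, the conventional error definition does not give the same alignment property.

The results are asymptotic and give no explicit noise threshold. They do not cover anisotropic GNSS noise, a fixed sampling period, biases that stay large as the noise decreases, or gravitation evaluated at the estimated position.

\end{document}
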